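\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\sphere}{\mathbb S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cD}{\mathcal D}
\newcommand{\eqd}{\overset{\mathrm{law}}{=}}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Dir}{Dirichlet}
\DeclareMathOperator{\Cauchy}{Cauchy}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dv}{div}

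\title{Universal Incidence Laws Beyond the Simplex:\\
Convex Bodies and Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(\sigma\) be a complex \(n\times n\) density matrix drawn from the Bures
measure, \(n\geq2\).  We prove that the Bures \(\chi^2\)-divergence from any
fixed density matrix to \(\sigma\) has the law \((n^2-1)F_{n^2-1,1}\).  This is
a quantum form of Liu's weight-free law for Pearson divergence on the simplex.

Both laws follow from a theorem about an arbitrary convex body \(K\).  Affine
maps from \(K\) to simplices induce a Fisher norm at each interior point.  If
\((X,\Xi)\) is uniform on the bundle of dual unit balls, then the pairing of
\(w-X\) with the unit covector along \(\Xi\) is standard Cauchy for every
\(w\in K\).  A scaled \(F\) law results whenever the norms are Euclidean.  The
proof uses a volume-preserving circle action built from inscribed ellipses.
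A second argument extends Liu's Beta incidence theorem from linear forms to
matrices of linear forms, under an integrability condition that holds whenever
the non-scalar blocks are jointly surjective.

Conversely, among norms obeying data processing, the \(F\) law forces the
Fisher norm, forces it to be Euclidean, and determines the prior.  For
\(n\geq3\), the Bures metric is the only normalized monotone metric whose
divergence has a state-free law under some prior on faithful states.  For
\(n=2\) there is exactly a one-parameter family, and we compute its laws.
\end{abstract}

\section{Introduction}

Let \(w\) be a probability vector in \(\R^{d+1}\), and let
\(S\sim\Dir(1/2,\ldots,1/2)\).  Liu \cite[Corollary~9.2]{liu} showed that
\begin{equation}
  \sum_j\frac{(w_j-S_j)^2}{S_j}\eqd\frac{\chi_d^2}{\chi_1^2}=d\,F_{d,1},
  \label{eq:liu}
\end{equation}
whatever \(w\) may be.  Here and below the two chi-square variables are
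independent.  This is the orthogonal case of a Beta law for the incidence angle
of a weighted hyperplane arrangement, and it is reached by mapping the simplex
to a round sphere.  The statement itself needs no sphere.  Its left side is the
squared Fisher length of \(w-S\) at \(S\), and the Dirichlet law is the Fisher
volume.  Both notions make sense on any convex set of states.  Does the law
belong to the simplex, or only to its convexity?

The first test is the set of complex \(n\times n\) density matrices.  The Fisher
metric becomes the Bures metric, and Pearson divergence becomes
\begin{equation}
  D_{\mathrm B}(\rho\Vert\sigma)
  =\sum_{i,j}\frac{2\,|(\rho-\sigma)_{ij}|^2}{\lambda_i+\lambda_j},
  \label{eq:bures}
\end{equation}
written in an eigenbasis of \(\sigma\) with eigenvalues \(\lambda_i\).  For
\(n\geq3\) this geometry has nonconstant curvature \cite{dittmann}, so it is not
part of a sphere.  We show that nevertheless
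\begin{equation}
  D_{\mathrm B}(\rho\Vert\sigma)\eqd\frac{\chi_{n^2-1}^2}{\chi_1^2}
  \label{eq:intro-quantum}
\end{equation}
when \(\sigma\) has the Bures distribution, for every fixed state \(\rho\).  In
this divergence a Bures-random state approximates a pure state exactly as well
as it approximates the maximally mixed state.

We give two proofs of \eqref{eq:intro-quantum}, and they generalize in different
directions.  The first replaces great circles by inscribed ellipses and applies
to every convex body.  The second keeps the sphere and replaces linear forms by
matrices.  The results are as follows.

\begin{enumerate}[label=\textup{(\roman*)}]
\item On every convex body \(K\), a canonical random projection of \(w-X\) is
  standard Cauchy for all \(w\in K\) (Theorem~\ref{thm:cauchy}).  No smoothness
  or symmetry is assumed.
\item If the Fisher norms of \(K\) are Euclidean, then \eqref{eq:liu} holds on
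  \(K\) (Theorem~\ref{thm:beta}).  This covers the state spaces of Euclidean
  Jordan algebras.
\item Liu's theorem for finite arrangements, orthogonal or not, extends to
  matrix arrangements with positive semidefinite weights, provided a natural
  density on the sphere is integrable (Theorem~\ref{thm:matrix}).
\item Among norms obeying data processing, the Cauchy law singles out the Fisher
  norm.  The \(F\) law also determines the prior and forces the norm to be
  Euclidean (Theorem~\ref{thm:rigidity}).
\item Among the monotone metrics on complex density matrices, with any prior on
  faithful states, a state-free law of any shape occurs only for the Bures
  metric and for one explicit family of qubit metrics
  (Theorem~\ref{thm:petz}).
\end{enumerate}

Several ingredients are known.  Behind \eqref{eq:liu} stand the Pillai--Meng
theorem \cite{pm} and the weighted tangent identity of Pitman and Williams
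\cite{pw}.  We take from \cite{liu} the use of a common random phase and the
Mellin passage from a Cauchy projection to a Beta angle.  That optimizing over
measurements gives \eqref{eq:bures} is due to Braunstein and Caves \cite{bc}; see
also \cite{tv}, and \cite{cjs} for this metric on Jordan algebras.  The Bures
distribution was introduced by Hall \cite{hall}.  The closest quantum result we
know is that of Sommers and \.Zyczkowski \cite{sz}, who found that the total
Bures volume equals that of a hemisphere.  This is the leading term of
\eqref{eq:intro-quantum} at small divergence.  For general bodies, the measure we
use and its total mass were found in pluripotential theory by Burns, Levenberg,
Ma'u and R\'ev\'esz \cite{blmr}.  The new content here is the exact
distributions and their converses.

Section~\ref{sec:object} defines the objects and states the universal laws.
Section~\ref{sec:circle} constructs the circle action, and
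Section~\ref{sec:cauchy} derives the Cauchy law from it.
Section~\ref{sec:beta} treats the Beta law and quantum states,
Section~\ref{sec:matrix} treats matrix arrangements, and
Section~\ref{sec:rigidity} proves the converses.

\section{The incidence object on a convex body}
\label{sec:object}

\subsection{Measurements and the Fisher norm}

Let \(K\subset\R^d\), \(d\geq1\), be compact and convex with nonempty interior.
Lebesgue measure is written \(|\cdot|\).  A \emph{measurement} is a finite family
of nonzero affine functions \(\ell_j\), nonnegative on \(K\), with
\(\sum_j\ell_j=1\).  For \(x\in\inte K\) put
\begin{equation}
  \|y\|_x^2:=\sup\sum_j\frac{(\nabla\ell_j\cdot y)^2}{\ell_j(x)},
  \qquad
  D_K(w\Vert x):=\|w-x\|_x^2,
  \label{eq:fisher}
\end{equation}
where the supremum runs over all measurements.  Thus \(D_K(w\Vert x)\) is the
largest Pearson divergence between affine images of \(w\) and \(x\) in a simplex.
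Let \(B_x\) be the unit ball of the \emph{Fisher norm} \(\|\cdot\|_x\), let
\(B_x^*\) be its polar, and define
\[
  h(x,\xi):=\max_{y\in B_x}\xi\cdot y,
  \qquad
  \cD_K:=\{(x,\xi)\in\inte K\times\R^d:h(x,\xi)\leq1\}.
\]
We call \(K\) \emph{Riemannian} if every \(B_x\) is an ellipsoid.

To see the incidence angle, place \(K\) at height one in \(\R^{d+1}\).  At the
point \(x\), give the vector \(cx+y\), with \(y\) parallel to \(K\), the squared
length \(c^2+\|y\|_x^2\).  In the Riemannian case the angle between the radial
vector \(x\) and the constant vector \(w\) then has squared cosine
\[
  H_w(x):=\frac1{1+D_K(w\Vert x)}.
\]
On the simplex, the substitution \(x_j=u_j^2\) turns the constant vector \(w\)
into the reciprocal field \((w_j/u_j)_j\), and \(H_w\) into the incidence variable
of \cite{liu}.

\subsection{Inscribed-ellipse meaning}

For \(x,y,z\in\R^d\), consider the possibly degenerate ellipse
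\begin{equation}
  \gamma(\theta)=\frac{x+z}2+\frac{x-z}2\cos\theta+y\sin\theta,
  \label{eq:ellipse}
\end{equation}
which has \(\gamma(0)=x\), \(\gamma'(0)=y\) and \(\gamma(\pi)=z\).  Every affine
\(\ell\) satisfies
\begin{equation}
  \ell(\gamma(\theta))
  =\ell(x)\cos^2\tfrac\theta2
   +2(\nabla\ell\cdot y)\cos\tfrac\theta2\sin\tfrac\theta2
   +\ell(z)\sin^2\tfrac\theta2.
  \label{eq:binary}
\end{equation}

\begin{lemma}[Unit vectors are velocities of inscribed ellipses]
\label{lem:ellipse}
Let \(x\in\inte K\).  Then \(y\in B_x\) if and only if the ellipse
\eqref{eq:ellipse} lies in \(K\) for some \(z\in K\).
\end{lemma}

\begin{proof}
Put \(q(\ell)=(\nabla\ell\cdot y)^2/\ell(x)\).  By \eqref{eq:binary}, the ellipse
lies in \(K\) exactly when \(\ell(z)\geq q(\ell)\) for all nonzero affine
\(\ell\) that are nonnegative on \(K\).  If this holds, summing over a
measurement gives \(\|y\|_x\leq1\).

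Suppose it holds for no \(z\in K\).  By compactness, finitely many of the
inequalities, say for \(\ell_1,\ldots,\ell_m\), have no common solution in \(K\).
Separate the compact convex set \(\{(\ell_j(z)-q(\ell_j))_j:z\in K\}\) from the
nonnegative orthant.  This gives \(t_j\geq0\) with
\[
  0<M:=\max_K\sum_jt_j\ell_j<\sum_jt_jq(\ell_j).
\]
The nonzero functions among \(t_j\ell_j/M\) and \(1-\sum_jt_j\ell_j/M\) form a
measurement for which the sum in \eqref{eq:fisher} exceeds one.
\end{proof}

We record four consequences.  First, \(B_x\) is a neighborhood of zero contained
in \(\frac12(K-K)\), so \(\|\cdot\|_x\) is indeed a norm.  Second,
\(\|y\|_x^2\) is finite and jointly convex in \((x,y)\), so it and \(h\) are
continuous.  Third, \(B_x\) and \(h\) increase with \(K\); and if bodies \(K_n\)
decrease to \(K\), compactness shows that their dual norms decrease to \(h\) over
\(\inte K\).  Fourth, on a simplex \(\|y\|_x^2=\sum_jy_j^2/x_j\) in barycentric
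coordinates, so \(|B_x^*|\) is proportional to \(\prod_jx_j^{-1/2}\).

\subsection{Universal laws}

\begin{theorem}[Universal Cauchy law]
\label{thm:cauchy}
For every convex body \(K\subset\R^d\), the set \(\cD_K\) has volume
\((2\pi)^d/d!\).  If \((X,\Xi)\) is uniform on \(\cD_K\), then for every
\(w\in K\),
\begin{equation}
  Z_w:=\frac{\Xi\cdot(w-X)}{h(X,\Xi)}\sim\Cauchy(0,1).
  \label{eq:cauchy}
\end{equation}
\end{theorem}

Let \(\pi_K\) be the law of \(X\).  Its density is proportional to \(|B_x^*|\).
For a Riemannian body it is the normalized Riemannian volume, that is, the
Jeffreys prior.

\begin{theorem}[Beta law for Riemannian bodies]
\label{thm:beta}
If \(K\subset\R^d\) is Riemannian and \(X\sim\pi_K\), then for every \(w\in K\),
\begin{equation}
  D_K(w\Vert X)\eqd\frac{\chi_d^2}{\chi_1^2},
  \qquad
  H_w(X)\sim\Beta\!\left(\frac12,\frac d2\right).
  \label{eq:beta}
\end{equation}
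\end{theorem}

\section{A circle action from balanced ellipses}
\label{sec:circle}

\subsection{Historical placement}

Sarantopoulos \cite{sar} used inscribed ellipses to bound derivatives of
polynomials.  By \cite[Theorems~1.1 and~4.1]{blmr}, the norm they define is the
Baran metric of \(K\), and the complex Monge--Amp\`ere measure of the extremal
function of \(K\), whose mass is \((2\pi)^d\), equals \(d!\,|B_x^*|\dd x\).  So
\(\pi_K\) is the pluripotential equilibrium measure, and the volume in
Theorem~\ref{thm:cauchy} is known.  We will not use these facts; the volume will
follow from the Cauchy law.

Maximal inscribed ellipses need not be unique or depend smoothly on their data.
We use instead ellipses centered by a logarithmic barrier.  Pairing a curve with
a covector that extends holomorphically to the disk is an idea borrowed from
Lempert's stationary discs \cite{lempert}.

\subsection{Balanced ellipses}

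In this section \(K=\{x:\ell_1(x)\geq0,\ldots,\ell_m(x)\geq0\}\) is a polytope.
The vectors \(a_j=\nabla\ell_j\) span \(\R^d\).  Its reciprocal field is
\[
  g(x):=\sum_j\frac{a_j}{\ell_j(x)}=\nabla\sum_j\log\ell_j(x).
\]
For an ellipse \eqref{eq:ellipse} in \(K\), put
\[
  \Delta_j:=\bigl\{\ell_j(x)\ell_j(z)-(a_j\cdot y)^2\bigr\}^{1/2}.
\]
By \eqref{eq:binary}, \(\Delta_j\) is the geometric mean of the maximum and the
minimum of \(\ell_j\circ\gamma\).  It is therefore unchanged by a shift of
\(\theta\).  Call an ellipse in \(\inte K\) \emph{balanced} if
\begin{equation}
  \sum_j\frac{a_j}{\Delta_j}=0.
  \label{eq:balanced}
\end{equation}
The affine function \(\sum_j\ell_j/\Delta_j\) is then a positive constant \(I\).
Define the \emph{momentum} of the ellipse by
\begin{equation}
  \xi:=\sum_j\frac{a_j\cdot y}{\Delta_j\,\ell_j(x)}\,a_j.
  \label{eq:momentum}
\end{equation}

\begin{lemma}[Position and momentum determine a balanced ellipse]
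\label{lem:coordinates}
For each \((x,\xi)\in\inte K\times\R^d\) there is exactly one balanced ellipse
with \(\gamma(0)=x\) and momentum \(\xi\).  It depends smoothly on \((x,\xi)\),
and
\begin{equation}
  h(x,\xi)\leq I(x,\xi)\leq h(x,\xi)+c(x),
  \label{eq:sandwich}
\end{equation}
where \(c(x)<\infty\) does not depend on \(\xi\).
\end{lemma}

\begin{proof}
Fix \((x,\xi)\).  On the compact convex set of pairs \((y,z)\) whose ellipse lies
in \(K\), maximize the continuous concave function
\[
  \Psi(y,z)=\xi\cdot y+\sum_j\frac{\Delta_j}{\ell_j(x)}.
\]
Suppose some \(\Delta_j\) vanishes at \((y,z)\), and move a fraction \(t\) of the
way to \((0,x)\).  Since \(\Delta_j^2\) is concave, that term of \(\Psi\) gains at
least \(\sqrt t\).  By concavity the other terms lose at most \(O(t)\).  Hence
all \(\Delta_j\) are positive at a maximizer.

The function \((r,s)\mapsto\sqrt{r-s^2}\) has negative definite Hessian on
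\(r>s^2\), and the \(a_j\) span.  So \(\Psi\) has negative definite Hessian where
all \(\Delta_j>0\).  It therefore has a unique critical point there, which is
smooth in \((x,\xi)\) by the implicit function theorem.  The equations
\(\partial_z\Psi=0\) and \(\partial_y\Psi=0\) are \eqref{eq:balanced} and
\eqref{eq:momentum}.  At the critical point,
\[
  \Psi=\sum_j\frac{(a_j\cdot y)^2+\Delta_j^2}{\Delta_j\,\ell_j(x)}
      =\sum_j\frac{\ell_j(z)}{\Delta_j}=I.
\]
By Lemma~\ref{lem:ellipse}, the maximum of \(\xi\cdot y\) alone is \(h(x,\xi)\).
This gives \eqref{eq:sandwich} with
\(c(x)=\sum_j\{\max_K\ell_j/\ell_j(x)\}^{1/2}\).
\end{proof}

\subsection{Invariance of volume}

Shifting the parameter of a balanced ellipse by \(\theta\) gives another balanced
ellipse.  By Lemma~\ref{lem:coordinates}, this defines a smooth circle action
\[
  R_\theta(x,\xi)=(\gamma(\theta),\xi(\theta)),
  \qquad
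  \xi(\theta)=\sum_j\frac{a_j\cdot\gamma'(\theta)}
                         {\Delta_j\,\ell_j(\gamma(\theta))}\,a_j,
\]
on \(\inte K\times\R^d\).  It preserves \(I\).

Write \(\ell_j(\gamma(\theta))=A_j+B_j\cos\theta+C_j\sin\theta\) and set
\(\beta_j=-(B_j-iC_j)/(A_j+\Delta_j)\).  Since
\(\Delta_j^2=A_j^2-B_j^2-C_j^2\), we have \(|\beta_j|<1\) and
\[
  \ell_j(\gamma(\theta))=\tfrac12(A_j+\Delta_j)\,|1-\beta_je^{i\theta}|^2,
  \qquad
  \Delta_j=\tfrac12(A_j+\Delta_j)(1-|\beta_j|^2).
\]
The function \(k_j(\zeta)=(1+\beta_j\zeta)/(1-\beta_j\zeta)\) is thus holomorphic
near the closed unit disk, with
\begin{equation}
  k_j(0)=1,
  \qquad
  k_j(e^{i\theta})
  =\frac{\Delta_j+i\,a_j\cdot\gamma'(\theta)}{\ell_j(\gamma(\theta))}.
  \label{eq:herglotz}
\end{equation}

\begin{proposition}[The action is symplectic]
\label{prop:symplectic}
Each \(R_\theta\) preserves the form \(\sum_r\mathrm d\xi_r\wedge\mathrm dx_r\),
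and hence Lebesgue measure on \(\inte K\times\R^d\).
\end{proposition}

\begin{proof}
Put \(G(\zeta)=\sum_jk_j(\zeta)a_j/\Delta_j\).  By \eqref{eq:balanced} and
\eqref{eq:herglotz},
\[
  G(0)=0,
  \qquad
  G(e^{i\theta})=g(\gamma(\theta))+i\xi(\theta).
\]
Let \(\hat\gamma(\zeta)\) be the Laurent polynomial with
\(\hat\gamma(e^{i\theta})=\gamma(\theta)\).  It has at most a simple pole at zero.
For fixed \(0<|\zeta|\leq1\), regard \(G(\zeta)\) and \(\hat\gamma(\zeta)\) as
smooth functions of \((x,\xi)\), and form
\[
  \omega_\zeta=\sum_{r=1}^d\mathrm dG_r(\zeta)\wedge\mathrm d\hat\gamma_r(\zeta).
\]
Evaluate \(\omega_\zeta\) on a fixed pair of real tangent vectors at a fixed point.
The result is holomorphic in \(\zeta\) near the closed disk, because \(G(0)\)
vanishes identically in \((x,\xi)\) and so cancels the pole.

At \(\zeta=e^{i\theta}\), the real part of \(\omega_\zeta\) is the pullback of
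\(\sum_r\mathrm dg_r\wedge\mathrm dx_r\) under \(\gamma(\theta)\).  This is zero,
since \(g\) is a gradient.  A holomorphic function whose real part vanishes on the
circle is constant.  Hence the imaginary part, which is
\(R_\theta^*\sum_r\mathrm d\xi_r\wedge\mathrm dx_r\), does not depend on \(\theta\).
\end{proof}

\section{The common-phase proof of the Cauchy law}
\label{sec:cauchy}

\subsection{Polytopes}

Let \(K\) be a polytope, and triangulate it.  Over each simplex of the
triangulation, \(h\) is at least the dual norm of that simplex.  Since
\(\prod_jx_j^{-1/2}\) is integrable on a simplex, \(|\cD_K|<\infty\).

Fix \(w\in K\).  For a balanced ellipse, the numbers \(\ell_j(w)/(I\Delta_j)\) are
nonnegative and sum to one.  They play the role of the simplex weights in
\cite{liu}.  Put
\[
  F(\zeta)=\sum_j\frac{\ell_j(w)}{I\Delta_j}\,k_j(\zeta),
  \qquad\text{so that}\qquad F(0)=1.
\]
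By \eqref{eq:momentum} and \eqref{eq:balanced},
\[
  \xi\cdot(w-x)
  =\sum_j\frac{(a_j\cdot y)\{\ell_j(w)-\ell_j(x)\}}{\Delta_j\,\ell_j(x)}
  =\sum_j\frac{(a_j\cdot y)\,\ell_j(w)}{\Delta_j\,\ell_j(x)}.
\]
Together with \eqref{eq:herglotz}, this shows that
\(F(e^{i\theta})=f_w(R_\theta(x,\xi))\), where
\[
  f_w(x,\xi)=\frac{s_w(x)+i\,\xi\cdot(w-x)}{I(x,\xi)},
  \qquad
  s_w(x)=\sum_j\frac{\ell_j(w)}{\ell_j(x)}\geq0.
\]

Let \(t>0\).  By the mean-value property, \(e^{-tf_w}\) has average \(e^{-t}\) on
every orbit.  The set \(\{I\leq M\}\) is invariant, and it has finite volume by
\eqref{eq:sandwich}.  Proposition~\ref{prop:symplectic} therefore gives
\[
  \int_{\{I\leq M\}}e^{-tf_w}\dd x\dd\xi=e^{-t}\,|\{I\leq M\}|.
\]
Replace \(\xi\) by \(M\xi\) and let \(M\to\infty\).  By \eqref{eq:sandwich}, the
rescaled domains lie in \(\cD_K\), and their indicators converge almost everywhere
to that of \(\cD_K\).  Also \(|e^{-tf_w}|\leq1\), and
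\(f_w(x,M\xi)\to i\,\xi\cdot(w-x)/h(x,\xi)\) for \(\xi\neq0\).  Dominated
convergence yields \(\E e^{-itZ_w}=e^{-t}\).  This proves \eqref{eq:cauchy} for
polytopes.

\subsection{The Cauchy law fixes the volume}

\begin{lemma}[Fourier normalization]
\label{lem:volume}
Let \(K\) be a convex body, and let \(h'(x,\cdot)\), \(x\in\inte K\), be a Borel
family of norms such that \(\cD'=\{h'\leq1\}\) has finite volume.  Suppose
\eqref{eq:cauchy} holds for \(h'\) and \(\cD'\) at every \(w\in\inte K\).  Then
\(|\cD'|=(2\pi)^d/d!\).
\end{lemma}

\begin{proof}
For \(\varepsilon>0\) and \(w\in\inte K\), polar coordinates in each fiber give
\[
  \int_K\int_{\R^d}e^{-\varepsilon h'+i\xi\cdot(w-x)}\dd\xi\dd x
  =|\cD'|\int_0^\infty e^{-\varepsilon r}\,\E e^{irZ_w}\,d\,r^{d-1}\dd r
  =\frac{d!\,|\cD'|}{(1+\varepsilon)^d}.
\]
Integrate in \(w\) against \(\varphi\in C_c^\infty(\inte K)\) with
\(\int\varphi=1\).  The left side becomes
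\(\int_K\int e^{-\varepsilon h'}e^{-i\xi\cdot x}\hat\varphi(\xi)\dd\xi\dd x\),
where \(\hat\varphi(\xi)=\int e^{i\xi\cdot w}\varphi(w)\dd w\) is integrable.  As
\(\varepsilon\to0\) it tends to \((2\pi)^d\), by dominated convergence and Fourier
inversion.
\end{proof}

\subsection{General convex bodies}

\begin{proof}[Proof of Theorem~\ref{thm:cauchy}]
Both assertions now hold for polytopes.  For general \(K\), assume
\(0\in\inte K\) and choose \(c\) with \(-K\subset cK\).  Take decreasing polytopes
with \(K\subset K_n\subset(1+\varepsilon_n)K\), where
\(0<\varepsilon_n\to0\).  Split \(\cD_{K_n}\) into the part \(\cD_n'\) over
\(\inte K\) and the remainder \(\cD_n''\).  We show that \(|\cD_n''|\to0\).

Let \(x\in\inte K_n\setminus\inte K\), and take all norms with respect to
\(K_n\).  Choose \(a\) with \(a\cdot x\geq1\) and \(a\cdot z\leq1\) for
\(z\in K\).  The function \(\ell(z)=1+\varepsilon_n-a\cdot z\) lies between \(0\)
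and \((1+\varepsilon_n)(1+c)\) on \(K_n\), and \(\ell(x)\leq\varepsilon_n\).  The
two-outcome measurement it defines shows that
\[
  \|x\|_x\geq L_n:=\{\varepsilon_n(1+\varepsilon_n)(1+c)\}^{-1/2}.
\]
Choose \(\xi_0\in B_x^*\) with \(\xi_0\cdot x=\|x\|_x\).  The set
\(\frac34\xi_0+\frac14B_x^*\) fills a fraction \(4^{-d}\) of \(B_x^*\), and on it
\(|Z_0|\geq\xi\cdot x\geq L_n/2\).  The Cauchy law for \(K_n\) at \(w=0\) gives
\[
  |\cD_n''|\leq4^d\,\frac{(2\pi)^d}{d!}\,\Prb\{|Z_0|\geq L_n/2\}\longrightarrow0.
\]

The dual norms \(h_n\) of \(K_n\) decrease to \(h\) over \(\inte K\).  So
\(\cD_n'\) increases to \(\cD_K\) up to a null set, and
\(|\cD_K|=(2\pi)^d/d!\).  For \(w\in K\), dominated convergence now passes the
identity
\[
  \int_{\cD_{K_n}}e^{it\xi\cdot(w-x)/h_n}\dd x\dd\xi
  =e^{-|t|}\,\frac{(2\pi)^d}{d!}
\]
to the limit.
\end{proof}

\section{The Beta law and quantum states}
\label{sec:beta}

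\subsection{From the projection to the angle}

The next lemma is the Mellin step of \cite[Theorem~5.1]{liu}.  Let \(Q\) be the
first coordinate of a Haar point of \(\sphere^{d-1}\).

\begin{lemma}[Cancellation of a Haar coordinate]
\label{lem:mellin}
Let \(R,R'\geq0\) be independent of \(Q\).  If \(RQ\eqd R'Q\) and
\(\E|RQ|^s<\infty\) for \(|s|<1\), then \(R\eqd R'\).  In particular, if \(RQ\) is
standard Cauchy, then \(R^2\eqd\chi_d^2/\chi_1^2\).
\end{lemma}

\begin{proof}
Dividing by \(\E|Q|^s\in(0,\infty)\) shows that \(\log R\) and \(\log R'\) have the
same finite moment-generating function on \((-1,1)\).  For the last assertion take
\(R'=\chi_d/\chi_1\), and note that \(\chi_dQ\) is standard normal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Given \(X\), the covector \(\Xi/h(X,\Xi)\) is Haar-uniform on the unit sphere of a
Euclidean norm.  Hence \(Z_w\eqd\|w-X\|_X\,Q\), with \(Q\) independent of \(X\).
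Apply Theorem~\ref{thm:cauchy} and Lemma~\ref{lem:mellin}.
\end{proof}

The range of \(w\) is sharp.  The balls \(B_x\) are uniformly bounded, so for
\(w\notin K\) the divergence is bounded away from zero and \eqref{eq:beta} fails.

\subsection{Jordan state spaces}

Consider a Euclidean Jordan algebra of dimension \(d+1\geq2\), with unit \(e\) and
inner product \(\langle a,b\rangle=\tr(a\circ b)\).  Its state space \(K\) consists
of the squares of trace one.  Examples are simplices, balls, and the real, complex
and quaternionic density matrices.  We use the spectral theorem, self-duality of
the cone of squares, and two further standard facts \cite{fk}.  The operator
\(L_xs=x\circ s\) is self-adjoint, and it is positive definite when \(x\) is
interior to the cone.  The operators \(P(s)=2L_s^2-L_{s^2}\) map the cone into
itself.

\begin{corollary}[Quantum Pearson law]
\label{cor:quantum}
The state space \(K\) is Riemannian, with
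\(\|y\|_x^2=\langle y,L_x^{-1}y\rangle\).  If \(X\sim\pi_K\), then for every
\(w\in K\),
\[
  \langle w-X,L_X^{-1}(w-X)\rangle\eqd\frac{\chi_d^2}{\chi_1^2}.
\]
In particular, \eqref{eq:intro-quantum} holds for all \(n\geq2\) and all density
matrices \(\rho\).
\end{corollary}

\begin{proof}
The formula for the norm is the Braunstein--Caves theorem in Jordan form, and we
include a short proof.  Let \(\tr y=0\), and let \(s=L_x^{-1}y=\sum_js_jc_j\) be a
spectral decomposition.  The functions \(\langle c_j,\cdot\rangle\) form a
measurement, and \(\langle c_j,y\rangle=s_j\langle c_j,x\rangle\).  Hence
\(\|y\|_x^2\geq\langle s^2,x\rangle=\langle y,L_x^{-1}y\rangle\).  Conversely, if
\(\langle s^2,x\rangle=1\), then
\[
  P\bigl(e\cos\tfrac\theta2+s\sin\tfrac\theta2\bigr)x
  =x\cos^2\tfrac\theta2+y\sin\theta+P(s)x\,\sin^2\tfrac\theta2
\]
is a square of trace one for every \(\theta\).  So \(\|y\|_x\leq1\) by
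Lemma~\ref{lem:ellipse}.  Now apply Theorem~\ref{thm:beta}.  For complex density
matrices, \(D_K\) is \eqref{eq:bures} and \(\pi_K\) is the Bures measure.
\end{proof}

For instance, take \(\rho\) maximally mixed, and then take \(\rho\) to be the
projection onto a fixed unit vector \(\psi\).  The corollary says that
\[
  \frac{\tr\sigma^{-1}}{n^2}
  \qquad\text{and}\qquad
  \sum_{i,j}\frac{2|\psi_i|^2|\psi_j|^2}{\lambda_i+\lambda_j}
\]
have the same law, namely that of the reciprocal of a
\(\Beta(1/2,(n^2-1)/2)\) variable.

\section{Matrix arrangements and the two-frame route}
\label{sec:matrix}

Theorem~\ref{thm:beta} extends only the orthogonal case of Liu's theorem.  This
section gives one statement that contains both arbitrary finite arrangements and
\eqref{eq:intro-quantum}.

For \(j=1,\ldots,k\), let \(A_j\) be a real-linear map from \(\R^p\) to the real
or to the complex \(n_j\times n_j\) matrices, with \(\det A_j\not\equiv0\).  Call
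\(A_j\) \emph{scalar} if it is real and \(n_j=1\).  Let \(W_j\) be positive
semidefinite \(n_j\times n_j\) matrices with \(\sum_j\tr W_j=1\).

The real coordinates of the matrices \(A_j(u)^*A_j(v)-A_j(v)^*A_j(u)\) are
alternating bilinear forms in \((u,v)\).  Choose a basis of their span, and write
it as \(J_ru\cdot v\), \(r=1,\ldots,c\), with skew-symmetric \(J_r\).  Put
\[
  \mathcal H_u=\{v:J_ru\cdot v=0\text{ for all }r\},
  \qquad
  \mathcal G(u)=\det(J_ru\cdot J_su)_{r,s\leq c},
\]
with \(\mathcal G=1\) when \(c=0\).  If all \(A_j(u)\) are invertible, then
\(v\in\mathcal H_u\) exactly when every \(A_j(v)A_j(u)^{-1}\) is Hermitian.  For one
block this is Uhlmann's horizontality condition \cite{uhlmann}.  Define
\(g_{A,W}(u)\in\mathcal H_u\) by
\begin{equation}
  g_{A,W}(u)\cdot v=\sum_j\tr\{W_jA_j(v)A_j(u)^{-1}\},
  \qquad v\in\mathcal H_u.
  \label{eq:matrix-field}
\end{equation}
Note that \(u\in\mathcal H_u\) and \(g_{A,W}(u)\cdot u=1\).

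\begin{theorem}[Matrix incidence law]
\label{thm:matrix}
Suppose that \(p-c\geq2\) and that \(\mathcal G^{-1/2}\) is integrable on
\(\sphere^{p-1}\).  If \(U\) has density proportional to \(\mathcal G^{-1/2}\), then
\[
  \frac1{\|g_{A,W}(U)\|^2}\sim\Beta\!\left(\frac12,\frac{p-c-1}2\right).
\]
\end{theorem}

\begin{proof}
Given \(U\), let \(V\) be uniform on the unit sphere of
\(\mathcal H_U\cap U^\perp\), a space of dimension \(p-c-1\).  We first show that
the law of \((U,V)\) is invariant under
\[
  (u,v)\mapsto(u_\phi,v_\phi)=(u\cos\phi+v\sin\phi,\,-u\sin\phi+v\cos\phi).
\]
These rotations preserve Haar measure on orthonormal two-frames, and they preserve
the map \(\Omega(u,v)=(J_ru\cdot v)_r\).  On the open set where \(\Omega\) is a
submersion, let \(\nu\) be the vague limit of \(\varepsilon^{-c}\) times Haar measure
restricted to \(\{\|\Omega\|<\varepsilon\}\).  It is a rotation-invariant measure on
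\(\{\Omega=0\}\).

Let \(O=\{\Omega=0,\ \mathcal G(u)>0\}\).  At a point of \(O\), the vectors \(J_ru\)
are independent and orthogonal to both \(u\) and \(v\).  So \(\Omega\) is a
submersion in \(v\) alone, with normal Jacobian \(\mathcal G(u)^{1/2}\).  By the
coarea formula, \(\nu|_O\) is a multiple of the law of \((U,V)\).  On an orbit that
meets \(O\), the function \(\mathcal G(u_\phi)\) is a nonzero trigonometric
polynomial.  By Fubini's theorem, \(O\) therefore differs from the union of these
orbits by a \(\nu\)-null set.  This proves the invariance.

Now fix a frame in \(O\) with all \(A_j(u)\) invertible.  The Hermitian matrix
\(M_j=A_j(v)A_j(u)^{-1}\) has orthonormal eigenvectors \(e_{jl}\), with eigenvalues
\(\tan\alpha_{jl}\).  Since
\[
  A_j(v_\phi)A_j(u_\phi)^{-1}=(M_j\cos\phi-\sin\phi)(\cos\phi+M_j\sin\phi)^{-1},
\]
we obtain
\[
  g_{A,W}(u_\phi)\cdot v_\phi
  =\sum_{j,l}(e_{jl}^*W_je_{jl})\tan(\alpha_{jl}-\phi).
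\]
The coefficients are nonnegative and sum to one.  The weighted tangent identity
\cite{pw}, \cite[Lemma~3.1]{pm} states that every such sum is standard Cauchy when
\(\phi\) is uniform modulo \(\pi\).  Thus \(\{g_{A,W}(U)-U\}\cdot V\) is standard
Cauchy.  The vector \(g_{A,W}(U)-U\) lies in \(\mathcal H_U\cap U^\perp\), so
Lemma~\ref{lem:mellin} gives
\(\|g_{A,W}(U)\|^2-1\eqd\chi_{p-c-1}^2/\chi_1^2\).
\end{proof}

If all blocks are scalar, then \(c=0\), \(U\) is Haar, and
\(g_{A,W}(u)=\sum_jw_ja_j/(a_j\cdot u)\).  This is \cite[Theorem~2.1]{liu}.

At the other extreme, take one block, let \(\R^p\) be the space of real or complex
\(n\times n\) matrices, and let \(A(u)=u\) and \(W=\rho\).  The vectors \(J_ru\) are
\(uN_r\), where \(N_r\) runs through a basis of the skew-Hermitian matrices.  Let
\(\lambda_i\) be the eigenvalues of \(\sigma=uu^*\).  Up to constants,
\[
  \mathcal G=\prod_{i<j}(\lambda_i+\lambda_j)\quad\text{(real case)},
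  \qquad
  \mathcal G=\prod_i\lambda_i\prod_{i<j}(\lambda_i+\lambda_j)^2
  \quad\text{(complex case)}.
\]
By the Wishart formula, Lebesgue measure in \(u\) pushes forward to a multiple of
\((\det\sigma)^{-1/2}\dd\sigma\) or of \(\mathrm d\sigma\), respectively.  In both
cases \(\mathcal G^{-1/2}\dd u\) pushes forward to a multiple of the Bures volume
\((\det L_\sigma)^{-1/2}\dd\sigma\), which is finite on the states \cite{sz}.
Finally, \eqref{eq:matrix-field} gives \(g_{A,W}(u)=(L_\sigma^{-1}\rho)u\), so
\(\|g_{A,W}(u)\|^2=1+D_{\mathrm B}(\rho\Vert\sigma)\).  This is the second proof
of \eqref{eq:intro-quantum}.

\begin{proposition}[A sufficient condition for integrability]
If the non-scalar blocks jointly map \(\R^p\) onto the product of their matrix
spaces, then \(\mathcal G^{-1/2}\) is integrable on \(\sphere^{p-1}\).  The scalar
blocks may be arbitrary.
\end{proposition}

\begin{proof}
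Scalar blocks contribute no alternating forms.  The transpose of the joint map of
the other blocks is injective.  Hence \(\mathcal G(u)\) is bounded above and below
by constant multiples of \(\prod_j\mathcal G_j(A_j(u))\), where \(\mathcal G_j\) is
the one-block determinant above.  Each \(\mathcal G_j^{-1/2}\) is integrable on the
unit sphere of its matrix space.  It is homogeneous, of degree greater than minus
the dimension of that space, so it is locally integrable.  By surjectivity
\(\mathcal G^{-1/2}\) is locally integrable on \(\R^p\), and by homogeneity it is
integrable on the sphere.
\end{proof}

\section{Three levels of rigidity}
\label{sec:rigidity}

We now allow the norm and the prior to vary.  We ask in turn what is forced by the
Cauchy law, by the \(F\) law, and by a law of unspecified shape that is merely free
of the fixed state.

\subsection{Small balls determine the prior}

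\begin{lemma}[Small-ball identity]
\label{lem:small}
Let \(\|\cdot\|_x'\), \(x\in\inte K\), be a Borel family of norms with uniformly
bounded unit balls \(B_x'\).  Let \(X\sim\mu\) take values in \(\inte K\), and
suppose that \(\Lambda(t)=\Prb\{\|w-X\|_X'\leq t\}\) is the same function for all
\(w\in\inte K\).  Then for \(\varphi\in C_c^\infty(\inte K)\) and \(t>0\),
\begin{equation}
  t^{-d}\Lambda(t)\int\varphi
  =\int\!\!\int_{B_x'}\varphi(x+tb)\dd b\,\mu(\mathrm dx).
  \label{eq:small}
\end{equation}
Moreover \(t^{-d}\Lambda(t)\) has a limit \(c_0\in(0,\infty)\) as \(t\to0\), and
\(\mu(\mathrm dx)=c_0\,|B_x'|^{-1}\dd x\).
\end{lemma}

\begin{proof}
Integrate the definition of \(\Lambda(t)\) against \(\varphi(w)\dd w\) and put
\(w=x+tb\).  This gives \eqref{eq:small}.  As \(t\to0\), the right side tends to
\(\int\varphi(x)|B_x'|\,\mu(\mathrm dx)\).  So the limit \(c_0\) exists and
\(|B_x'|\,\mu(\mathrm dx)=c_0\dd x\).  It is positive because \(\mu\neq0\).
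\end{proof}

\subsection{Norms obeying data processing}

A family \(\|\cdot\|_x'\) \emph{obeys data processing} if no measurement increases
lengths, the target simplex having its Fisher norm.  By \eqref{eq:fisher}, this
means \(\|\cdot\|_x'\geq\|\cdot\|_x\).

\begin{theorem}[Rigidity of the Cauchy and Beta laws]
\label{thm:rigidity}
Let \(K\subset\R^d\) be a convex body, and let \(\|\cdot\|_x'\) be a Borel family
of norms obeying data processing.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If its bundle \(\cD'\) of dual unit balls has finite volume and satisfies
  \eqref{eq:cauchy} for all \(w\in\inte K\), then \(\|\cdot\|_x'=\|\cdot\|_x\) for
  almost every \(x\).
\item Let \(X\sim\mu\) take values in \(\inte K\).  Then
  \(\|w-X\|_X'\eqd\chi_d/\chi_1\) for all \(w\in\inte K\) if and only if \(K\) is
  Riemannian, \(\mu=\pi_K\), and \(\|\cdot\|_x'=\|\cdot\|_x\) for almost every
  \(x\).
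\end{enumerate}
\end{theorem}

\begin{proof}
For (i), note that \(\cD'\supset\cD_K\).  The two sets have equal volume by
Lemma~\ref{lem:volume}, so almost all their fibers coincide.

In (ii), sufficiency is Theorem~\ref{thm:beta}.  For necessity, let \(v_d\) be the
volume of the Euclidean unit ball.  The variable \(\chi_d/\chi_1\) is the length of
a standard Cauchy vector in \(\R^d\).  So the constant in Lemma~\ref{lem:small} is
\[
  c_0=v_d\,\frac{\Gamma((d+1)/2)}{\pi^{(d+1)/2}}=\frac{v_d^2\,d!}{(2\pi)^d},
\]
by the duplication formula.  The Blaschke--Santal\'o inequality states that
\(|B|\,|B^*|\leq v_d^2\) for every origin-symmetric convex body \(B\), with equality
only for ellipsoids \cite{mp}.  Since \(B_x'\subset B_x\), we get
\[
  1=c_0\int_K\frac{\mathrm dx}{|B_x'|}
  \geq c_0\int_K\frac{\mathrm dx}{|B_x|}
  \geq\frac{c_0}{v_d^2}\,|\cD_K|=1.
\]
Thus, for almost every \(x\), \(B_x'=B_x\) and this body is an ellipsoid.  By
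continuity of the Fisher norm, every \(B_x\) is an ellipsoid.  The density of
\(\mu\) is then proportional to \(|B_x^*|\).
\end{proof}

\begin{example}[The cube]
\label{ex:cube}
Let \(K=[-1,1]^d\) with \(d\geq2\).  Lemma~\ref{lem:ellipse} gives
\(\|y\|_x=\max_i|y_i|/\sqrt{1-x_i^2}\), so \(\pi_K\) is a product of arcsine laws.
By the case \(d=1\) of Theorem~\ref{thm:beta}, \(D_K(w\Vert X)\) is the maximum of
\(d\) independent squared Cauchy variables.  Its law is free of \(w\), although it
is not the \(F\) law.
\end{example}

\subsection{Monotone quantum metrics}

Example~\ref{ex:cube} raises the question of whether other quantum divergences have
state-free laws of a different shape.  By Petz's theorem \cite{petz}, the normalized
monotone metrics on complex density matrices are indexed by the operator monotone
functions \(f>0\) on \((0,\infty)\) with \(f(1)=1\) and \(f(t)=tf(1/t)\).  Put
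\(m(a,b)=bf(a/b)\).  The corresponding \(\chi^2\)-divergences \cite{tkrwv} are
\[
  D_f(\rho\Vert\sigma)
  =\sum_{i,j}\frac{|(\rho-\sigma)_{ij}|^2}{m(\lambda_i,\lambda_j)}.
\]
The arithmetic mean gives \(D_{\mathrm B}\).

\begin{theorem}[Classification of state-free quantum divergences]
\label{thm:petz}
Let \(n\geq2\).  There is a prior on the faithful complex \(n\times n\) density
matrices \(\sigma\) under which \(D_f(\rho\Vert\sigma)\) has the same law for all
faithful \(\rho\) if and only if either \(D_f=D_{\mathrm B}\), or \(n=2\) and
\begin{equation}
  m(a,b)=(1-\kappa)\,\frac{a+b}2+\kappa\,\frac{2ab}{a+b},
  \qquad0<\kappa<1.
  \label{eq:qubit-family}
\end{equation}
The prior is then the normalized Riemannian volume.  In the case
\eqref{eq:qubit-family}, every state \(\rho\) satisfies
\[
  D_f(\rho\Vert\sigma)\eqd\frac1{1-\kappa T}\,\frac{\chi_3^2}{\chi_1^2},
\]
where \(T\) is independent of the chi-square variables and has density proportional
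to \((1-\kappa t)^{-3/2}\) on \((0,1)\).
\end{theorem}

\begin{proof}
\emph{A differential condition.}
The function \(f\) is analytic and concave, with \(f'(1)=1/2\).  Hence \(m\) is at
most the arithmetic mean, and the unit balls of the metric lie inside those of the
Fisher norm.  Suppose the law is state-free.  By Lemma~\ref{lem:small}, the prior is
the normalized Riemannian volume.  Let \(C(\sigma)\) be the inverse metric, and put
\(d=n^2-1\).  Taylor expansion in \eqref{eq:small} gives
\[
  t^{-d}\Lambda(t)\int\varphi
  =c_0\int\varphi+\frac{c_0t^2}{2(d+2)}\int\tr(C\nabla^2\varphi)+O(t^4).
\]
So \(\int\tr(C\nabla^2\varphi)\) is a fixed multiple of \(\int\varphi\).  In other
words, \(\dv\dv C\) is constant on the faithful states.

The inverse Bures metric \(L_\sigma-\sigma\otimes\sigma\) is a quadratic polynomial
in \(\sigma\), so its double divergence is constant as well.  Let \(N(\sigma)\) be
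the inverse Bures metric minus \(C(\sigma)\).  In an eigenbasis of \(\sigma\), it
multiplies the \((i,j)\) entry by \((\lambda_i-\lambda_j)\,u(\lambda_i,\lambda_j)\),
where
\[
  u(a,b)=\frac12-\frac{f(a/b)-1}{a/b-1},
  \qquad u(a,a)=0.
\]
The function \(u\) is antisymmetric and homogeneous of degree zero.  By concavity of
\(f\), it is nondecreasing in its first argument.  The same formula defines \(N\) on
all positive definite matrices.  Its range is traceless, so its divergences may be
computed in this larger space.

\emph{The double divergence.}
Work at a matrix with simple spectrum.  A unitarily equivariant vector field is
diagonal in the eigenbasis, say with entries \(b_i(\lambda)\).  Its derivative
multiplies the off-diagonal entry \((i,j)\) by \((b_i-b_j)/(\lambda_i-\lambda_j)\),
so its divergence is
\begin{equation}
  \sum_i\partial_ib_i+\sum_{i\neq j}\frac{b_i-b_j}{\lambda_i-\lambda_j}.
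  \label{eq:equivariant}
\end{equation}
Take \(b=\dv N\).  Since \(N\nabla\lambda_i=0\), the same rule applied to the field
\(\nabla\lambda_i\) gives
\[
  0=\dv(N\nabla\lambda_i)=b_i+\tr(N\nabla^2\lambda_i)
   =b_i+2\sum_{j\neq i}u(\lambda_i,\lambda_j).
\]
Substitution in \eqref{eq:equivariant} shows that
\begin{equation}
  \sum_{i\neq j}\partial_1u(\lambda_i,\lambda_j)
  +\sum_{i\neq j}\sum_{l}
   \frac{u(\lambda_i,\lambda_l)-u(\lambda_j,\lambda_l)}{\lambda_i-\lambda_j}
  \label{eq:constant}
\end{equation}
is constant on \(\sum_i\lambda_i=1\).  Every term is nonnegative.  In particular,
\(u(\lambda_1,\lambda_2)/(\lambda_1-\lambda_2)\) is bounded.

If \(n\geq3\), we may take \((\lambda_1,\lambda_2)=\varepsilon(t,1)\) and let
\(\varepsilon\to0\).  Boundedness forces \(u(t,1)=0\) for all \(t\), so
\(D_f=D_{\mathrm B}\).

If \(n=2\), write \(u(a,b)=\eta(r)\) with \(r=(a-b)/(a+b)\).  Then
\eqref{eq:constant} equals \(2\eta'(r)+4\eta(r)/r\).  The solutions that are bounded
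near zero are \(\eta(r)=\kappa r/2\).  They give
\(m=\frac12(a+b)(1-\kappa r^2)\), which is the mean in \eqref{eq:qubit-family}, and
\(0<m\leq\frac12(a+b)\) gives \(0\leq\kappa\leq1\).  On the Bloch ball
\(\{x\in\R^3:|x|<1\}\), the dual norm is given by
\[
  h_\kappa^2=|\xi|^2-(x\cdot\xi)^2-\kappa|x\times\xi|^2.
\]
The volume density is \((1-|x|^2)^{-1/2}(1-\kappa|x|^2)^{-1}\), which is not
integrable when \(\kappa=1\).  This proves necessity.

\emph{Sufficiency.}
The Bures case is Corollary~\ref{cor:quantum}.  For \eqref{eq:qubit-family}, first
let \((x,\xi)\) be uniform on \(\{h_0\leq1\}\).  Put \(x_0=\pm\sqrt{1-|x|^2}\), with
an independent fair sign, and
\[
  (y,y_0)=h_0^{-1}\bigl(\xi-(x\cdot\xi)x,\,-(x\cdot\xi)x_0\bigr).
\]
Then \((x,x_0)\) and \((y,y_0)\) form a Haar two-frame in \(\R^4\).  Given its
oriented plane, \((x_0,y_0)=\varrho(\cos\phi,-\sin\phi)\) with \(\phi\) uniform
modulo \(2\pi\).  The vector \(M=x_0y-y_0x\) depends only on the oriented plane,
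\(|M|=\varrho\), and \(\varrho^2\sim\Beta(1,1)\).  For a Bloch vector \(w\), put
\(s=w\cdot M/\varrho\in[-1,1]\).  Direct substitution gives
\[
  Z_w=\frac{w\cdot M+y_0}{x_0}
  =\frac{1+s}2\tan\Bigl(\frac\pi4-\frac\phi2\Bigr)
   +\frac{1-s}2\tan\Bigl(-\frac\pi4-\frac\phi2\Bigr).
\]
By the weighted tangent identity, \(Z_w\) is standard Cauchy and independent of the
plane.  It is therefore independent of
\(T=|x\times\xi|^2/h_0^2=1-\varrho^2\), which is uniform on \((0,1)\).

Since \(h_\kappa=h_0\sqrt{1-\kappa T}\), passing to the uniform law on
\(\{h_\kappa\leq1\}\) reweights the law of \((Z_w,T)\) by \((1-\kappa T)^{-3/2}\).
The two variables remain independent, and
\(\xi\cdot(w-x)/h_\kappa=Z_w/\sqrt{1-\kappa T}\).  Lemma~\ref{lem:mellin} now gives
the stated law.
\end{proof}

\section{Discussion and open problems}

The weight-free law \eqref{eq:liu} has two parts.  Its Cauchy projection is a
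property of convexity alone, with weights supplied by a measurement attached to each
ellipse.  The passage to a Beta angle requires exactly that the Fisher norm be
Euclidean.  Constant curvature is needed for neither part.

We leave three questions unanswered.

\begin{enumerate}
\item For which convex bodies is the law of \(D_K(w\Vert X)\) free of \(w\) under some
  prior?  Riemannian bodies and cubes have this property.
\item Can the Cauchy law \eqref{eq:cauchy} hold at a point \(w\notin K\)?  For
  Riemannian bodies it cannot, by Lemma~\ref{lem:mellin} and the observation after
  the proof of Theorem~\ref{thm:beta}.
\item Which linearly dependent matrix arrangements satisfy the integrability
  condition of Theorem~\ref{thm:matrix}?
\end{enumerate}

\end{document}
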